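\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\argmin}{\mathop{\mathrm{argmin}}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\vhat}{\widehat{v}}
\newcommand{\ftil}{\widetilde{f}}
\newcommand{\ftrue}{f^{\mathrm{o}}}
\newcommand{\rhobar}{\bar{\rho}}
\newcommand{\Otilde}{\tilde{O}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
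\allowdisplaybreaks

\title{Adaptivity without feature learning:\\
a fixed $\ell^1$ norm attains the rates of deep learning\\
and of any other algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep learning converges faster than every linear estimator on Besov spaces and on many other
classes, and this is commonly attributed to feature learning and non-convexity.
We ask whether the separation extends from linear estimators to convex regularization,
and show that it does not.
Consider regression with bounded targets, Gaussian noise, and an input distribution known up to
a constant factor. For every learning algorithm and sample size $n$, we construct features and
weights, before any data are seen, such that the Lasso matches the algorithm at every target
simultaneously. Its risk is at most a constant times the risk of the algorithm averaged over the
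sample sizes below $n$, plus $O(\log(n)/n)$.
Hence any rate $n^{-\alpha}$ with $\alpha<1$ that is attainable at all, on any class, is attained
by regularizing with one norm. The averaging cannot be removed.
The key step is that every finite bounded dictionary, however correlated, admits weights under
which the Lasso satisfies an oracle inequality with leading constant one and a remainder of order
$1/n$, in random design and for all strongly convex Lipschitz losses at once.
If the features may depend on the inputs, no assumption on the input distribution is needed.
The dictionaries are exponentially large, so the results concern sample size and not computation.
\end{abstract}

\section{Introduction}

A deep network constructs its features from the data, whereas classical methods use features
chosen in advance. A basic task of statistical learning theory is to determine what is gained by
this difference. The best developed approach compares deep learning with {\it linear estimators},
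which depend linearly on the outputs $(y_1,\dots,y_n)$ and include kernel ridge regression.
\citet{suzuki} proved that sparse ReLU networks are nearly minimax optimal on Besov and mixed
smooth Besov spaces. Together with the lower bounds of \citet{dj} and \citet{zwz}, this shows that
they beat all linear estimators when the smoothness is spatially inhomogeneous.
Separations of the same type are known for piecewise smooth functions \citep{imaizumi},
anisotropic Besov spaces \citep{nitanda}, and networks trained by noisy gradient descent
\citep{akiyama}. \citet{suzuki} identified non-convexity as their source, and \citet{hayakawa}
made this precise: a linear estimator has the same worst case risk on a class as on its convex hull.

However, fixed features need not be used linearly. The Lasso, total variation denoising and
multiple kernel learning minimize a convex objective with a fixed penalty, and they are
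non-linear. On Besov spaces, wavelet shrinkage is already competitive with deep learning
\citep{dj}. To conclude that learned features or non-convex objectives are statistically
necessary, one would need a class on which deep learning beats {\it every} convex penalty.

Several results suggest that such a class exists. Wavelet series estimators are suboptimal on
compositional classes \citep{sh}. For an arbitrary dictionary, the available guarantee for the
Lasso is a slow rate governed by the convex hull \citep{massart}, and fast rates have required
conditions on the correlations of the features \citep{btw,brt,dhl}. For some designs, no
reweighting of the given features avoids the slow rate on sparse targets \citep{zwj}.
\citet{celentano} found gaps between all symmetric convex penalties and the Bayes risk in linear
regression. Recent work has constructed particular Banach norms from networks
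\citep{parhi,nakhleh}, while weight decay in deep networks leads to non-convex penalties
\citep{zhangwang,ongie}. To our knowledge, none of these works determines the rates that the best
convex penalty can achieve on a general non-convex class.

In this paper we prove that no polynomial rate separates deep learning from convex
regularization. Replacing the $\ell^2$ penalty of kernel ridge regression by an $\ell^1$ penalty,
on suitable fixed features, recovers all of them (Table \ref{tab:summary}).
Our contributions are the following.
\begin{itemize}
\item[(i)] For any $M$ bounded features, we give weights under which the Lasso predicts as well as
the best feature, up to $O(\log(Mn)/n)$. There is no condition on the correlations and the model
may be misspecified. The same weights serve for regression and classification
(Theorem \ref{thm:oracle}).
\item[(ii)] For any learning algorithm, we construct a Lasso whose risk at every target is bounded
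by the averaged risk of the algorithm at that target, up to a constant factor and $O(\log(n)/n)$
(Theorem \ref{thm:main}). This covers every architecture and training method. We also show that no
convex penalty admits such a bound without the averaging (Proposition \ref{prop:sharp}).
\item[(iii)] The first two results assume that the input distribution is known up to a constant
factor. We remove this assumption by letting the features depend on the training and query
inputs, as the coefficients of a linear estimator do (Theorem \ref{thm:free}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst case squared $L^2$ error for uniformly distributed inputs and bounded targets.
In the first row $1\le p<2$, $s>1/p$ and $v=2/p-1$. The middle columns of the first two rows are
from \citet{suzuki} and \citet{hayakawa}. Logarithmic factors are omitted in $\Otilde$.}
\label{tab:summary}
\medskip
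\renewcommand{\arraystretch}{1.5}
\small
\begin{tabular}{|p{3.3cm}|l|p{3.3cm}|l|}
\hline
Class & Deep learning & Linear estimators & Lasso (this work)\\ \hline
Ball of $B^s_{p,q}([0,1])$ & $\Otilde(n^{-\frac{2s}{2s+1}})$ &
$\Omega(n^{-\frac{2s-v}{2s+1-v}})$ & $O(n^{-\frac{2s}{2s+1}})$\\ \hline
Piecewise constant & $\Otilde(n^{-1})$ & $\Omega(n^{-1/2})$ & $\Otilde(n^{-1})$\\ \hline
Any class, $0<\alpha<1$ & $O(n^{-\alpha})$ assumed & no faster than on the convex hull &
$O(n^{-\alpha})$\\ \hline
\end{tabular}
\end{table}

\section{Set up of the estimators}

Let $\Omega$ be a measurable space, and let $\calU$ be the set of measurable functions
$f:\Omega\to[-1,1]$. Other bounds reduce to this one by rescaling. We write $\|f\|_Q$ for the
$L^2(Q)$-norm. The letters $g,g_1,g_2,\dots$ denote independent standard Gaussian variables, and
$C$ denotes an absolute constant that may change from line to line.
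The data $(x_i,y_i)_{i=1}^n$ are independent copies of a pair $(X,Y)$ with $X\sim P_X$.
Our principal example is the regression model
\begin{equation}\label{eq:model}
y_i=\ftrue(x_i)+\xi_i,\qquad \xi_i\sim N(0,\sigma^2),\qquad \ftrue\in\calU,
\end{equation}
with $\sigma>0$ and noise independent of the inputs.

\begin{Definition}[Weighted Lasso]\label{def:lasso}
A dictionary is a list $f_1,\dots,f_M\in\calU$. Let $V$ be its linear span.
Weights $w_1,\dots,w_M>0$ define the norm
\[
\|f\|_w:=\min\Big\{\sum_{j=1}^M w_j|c_j| \;\Big|\; f=\sum_{j=1}^M c_jf_j\Big\}\qquad(f\in V).
\]
For a loss $\ell$ and $\lambda>0$, the Lasso is any measurable choice of
\begin{equation}\label{eq:lasso}
\fhat\in\argmin_{f\in V\cap\,\calU}\ \sum_{i=1}^n\ell(y_i,f(x_i))+\lambda\|f\|_w .
\end{equation}
\end{Definition}

The convex constraint $f\in\calU$ plays the role of the clipping in \citet{suzuki}.
Except in Section \ref{sec:free}, we compare $P_X$ with a known distribution $Q$.

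\begin{Assumption}[Inputs]\label{ass:input}
For a positive integer $\kappa$, it holds that $\kappa^{-1}Q\le P_X\le\kappa Q$.
\end{Assumption}

If $Q$ is uniform on $[0,1]^d$, this is the usual condition that the density is bounded above and
below. The density need not be known or smooth.

\begin{Assumption}[Loss]\label{ass:loss}
There are $\mu\ge0$ and $G>0$ with the following properties. For every $y$, the function
$t\mapsto\ell(y,t)-\mu t^2/2$ is convex on $[-1,1]$, and $\ell(y,\cdot)$ is $\Lambda(y)$-Lipschitz
there. Conditionally on $X$, the variable $\Lambda(Y)$ is stochastically dominated by $G(1+|g|)$.
\end{Assumption}

These conditions force $\mu\le\Lambda(y)$ for all $y$, and hence $\mu\le G$. They hold for the
logistic, hinge and quantile losses, and for the squared loss with conditionally sub-Gaussian
outputs. The risk is $\calR(f):=\EE[\ell(Y,f(X))-\ell(Y,0)]$.
In the model \eqref{eq:model} we always use
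\begin{equation}\label{eq:square}
\ell(y,t)=(y-t)^2,\qquad \mu=2,\qquad G=4+2\sigma,\qquad \lambda=36G .
\end{equation}

\begin{Definition}[Averaged risk]
A learning algorithm is a sequence $(\ftil_m)_{m\ge0}$ of measurable, possibly randomized,
estimators, where $\ftil_m$ uses $m$ observations. Its averaged risk is
\[
\rhobar_n(Q,\ftrue):=\frac1n\sum_{m=0}^{n-1}\EE\big[\|\ftil_m-\ftrue\|_Q^2\big],
\]
where the data follow \eqref{eq:model} with inputs drawn from $Q$.
\end{Definition}

Clipping can only lower the risk, so we take $\ftil_m\in\calU$. If the risk at sample size $m$ is
$O(m^{-\alpha}\log^\beta(m))$ with $0<\alpha<1$ and $\beta\ge0$, then
$\rhobar_n=O(n^{-\alpha}\log^\beta(n))$. For $\alpha=1$, the averaging costs one logarithm.

\section{Oracle inequality for an arbitrary dictionary}

In this section we fix a dictionary and a {\it prior}, that is, numbers $\pi_j>0$ with
$\sum_j\pi_j\le1$.

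\subsection{Choice of the weights}

The usual rule makes each weight large enough that the correlation of its feature with the noise
stays below it. We also require that every feature comes close to its threshold, with probability
about $\pi_j/n$, {\it while no other feature exceeds its own}. The two requirements can always be
met together.

\begin{Lemma}[Calibration]\label{lem:calib}
Let $N$ be a positive integer, and let $Z\in\Real^M$ be a random vector such that $-Z$ has the law
of $Z$ and $\EE\max_k|Z_k|\le N$. Among vectors $w$ of positive integers, the function
\begin{equation}\label{eq:calib}
w\mapsto \PP\big(|Z_k|\le w_k\text{ for all }k\big)\,
\exp\Big(-\frac1{2N}\sum_{k=1}^M\pi_kw_k\Big)
\end{equation}
has a maximizer. For any maximizer and every $j$, the event
\[
E_j:=\{|Z_k|\le w_k\text{ for all }k,\ \ Z_j\ge w_j-1\}
\]
has probability at least $\pi_j/(44N)$.
\end{Lemma}

Appendix \ref{app:calib} contains the proof. The variational argument is modeled on those that
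prescribe the masses of the cells of a power diagram \citep{aha} or the Gaussian areas of the
facets of a polytope \citep{hxz}.

We define the {\it calibrated weights} by applying the lemma to
\begin{equation}\label{eq:Z}
N=\kappa n,\qquad Z_k=\sum_{i=1}^Ng_if_k(z_i),\qquad z_1,\dots,z_N\text{ i.i.d.\ from }Q.
\end{equation}
They are determined by the dictionary, $\pi$, $Q$, $\kappa$ and $n$. They involve neither the data
nor the loss. For each $j$, put
\[
\calV_j:=(V\cap\calU)-f_j,\qquad D_j(v):=\|f_j+v\|_w-\|f_j\|_w .
\]
On $E_j$, the noise is almost a subgradient of the norm at $f_j$. Indeed,
$\sum_ig_if(z_i)\le\|f\|_w$ for all $f\in V$, and $Z_j\ge w_j-1\ge\|f_j\|_w-1$. Therefore
\begin{equation}\label{eq:subgrad}
\sum_{i=1}^Ng_iv(z_i)-D_j(v)\le1\qquad\text{for all }v\in\calV_j,\quad\text{on }E_j.
\end{equation}
The event $E_j$ may be exponentially rare, and it concerns an artificial sample.
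The main technical step converts \eqref{eq:subgrad} into a bound for a typical sample from $P_X$.

\begin{Proposition}[From a rare event to typical samples]\label{prop:offset}
Under Assumption \ref{ass:input}, the calibrated weights satisfy, for every $j$ and $0<a\le1/48$,
\[
\EE\exp\Big(\frac a{48}\max_{v\in\calV_j}\Big[\sum_{i=1}^ng_iv(x_i)-2D_j(v)
-4a\kappa^2n\|v\|_{P_X}^2\Big]\Big)\le2\Big(\frac{45\kappa n}{\pi_j}\Big)^6 .
\]
\end{Proposition}

See Appendix \ref{app:offset} for the proof. The maximum is an offset complexity in the sense of
\citet{lrs}. The set $\calV_j$ can be too large for a covering argument to give this bound.
We show instead that a variant of the maximum is self-bounding, both in the Gaussian multipliers
and in the inputs. By the entropy method \citep{maurer,blm}, such a variable can be small with
probability $e^{-H}$ only if its typical size is $O(H/a)$.

\subsection{Oracle inequality for convex losses}

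\begin{Theorem}[Oracle inequality]\label{thm:oracle}
Take any dictionary and prior, with the calibrated weights. Suppose that Assumptions
\ref{ass:input} and \ref{ass:loss} hold and that $\lambda\ge36G$.
Then for every $j$, $0<b\le\lambda$ and $0<\delta<1$, with probability at least $1-\delta$,
\[
\calR(\fhat)-\calR(f_j)+\Big(\frac\mu2-b\Big)\|\fhat-f_j\|_{P_X}^2
\le\frac{C\kappa^2\lambda^2}{bn}\log\frac{2\kappa n}{\pi_j\delta}.
\]
The expectation of the left side obeys the same bound with $\delta=1$.
In particular, if $\mu>0$, then
\[
\EE[\calR(\fhat)]\le\min_j\Big\{\calR(f_j)
+\frac{C\kappa^2\lambda^2}{\mu n}\log\frac{2\kappa n}{\pi_j}\Big\}.
\]
\end{Theorem}

The theorem is proved in Appendix \ref{app:oracle}. In the model \eqref{eq:model} it reads
\begin{equation}\label{eq:oracle}
\EE\big[\|\fhat-\ftrue\|_{P_X}^2\big]\le\min_j\Big\{\|f_j-\ftrue\|_{P_X}^2
+C\kappa^2(1+\sigma^2)\frac{\log(2\kappa n/\pi_j)}n\Big\}.
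\end{equation}

For the uniform prior and $M\ge n$, the remainder is of order $\log(M)/n$, the optimal rate of
model selection aggregation \citep{tsybakov}. Empirical risk minimization misses this rate, both
over the dictionary and over its convex hull \citep{lm}. Known optimal procedures use the
empirical risks of the individual $f_j$, as the star algorithm \citep{audibert} and
$Q$-aggregation \citep{lr} do. Theorem \ref{thm:oracle} shows that under Assumption
\ref{ass:input} a norm chosen in advance suffices.
There is no conflict with the lower bound of \citet{zwj}, which concerns combinations of at least
two features. We compete with single features, and put every function of interest into the
dictionary. Enlarging a dictionary to help the Lasso was also studied by \citet{kelner}.

\begin{Remark}[Classification]\rm
The estimator does not depend on $b$, so it adapts to margin conditions. Take the hinge loss and
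$\lambda=36$. Let $f^*$ be the Bayes classifier and $\mathcal E(f)=\calR(f)-\calR(f^*)$. Suppose that
$\|f-f^*\|_{P_X}^2\le B_0\mathcal E(f)^\beta$ on $\calU$, with $B_0\ge1$ and $0\le\beta\le1$, and that
$u:=(n^{-1}\log(2\kappa n/(\pi_j\delta)))^{1/(2-\beta)}\le1$. With $b=u^{1-\beta}/(4B_0)$, we have
$b\|\fhat-f_j\|_{P_X}^2\le(\mathcal E(\fhat)+\mathcal E(f_j))/2+u$. Thus
$\mathcal E(\fhat)\le3\mathcal E(f_j)+C\kappa^2B_0u$ with probability at least $1-\delta$.
\end{Remark}

\section{Estimation error analysis}

From now on we work in the model \eqref{eq:model}, with the choices \eqref{eq:square}.

\subsection{Comparison with an arbitrary learning algorithm}

\begin{Theorem}[The Lasso matches every algorithm]\label{thm:main}
Fix a learning algorithm and $Q,\kappa,\sigma,n$. There are a non-random dictionary and non-random
weights such that, for every $\ftrue\in\calU$ and every $P_X$ satisfying Assumption \ref{ass:input},
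\[
\EE\big[\|\fhat-\ftrue\|_{P_X}^2\big]\le C\kappa^2(1+\sigma^{-2})
\Big(\rhobar_n(Q,\ftrue)+\frac{\sigma^2\log(2\kappa n)}n\Big).
\]
\end{Theorem}

Appendix \ref{app:main} gives the proof. It uses the relation between cumulative risk and metric
entropy \citep{haussler,yang}: the targets that an algorithm learns well must have a small net.
The dictionary is the union of these nets over all levels of accuracy, and has $O(e^{4n/\sigma^2})$
elements.

The theorem mentions no function class. Whatever structure the algorithm adapts to, the Lasso
adapts to it as well, with one value of $\lambda$. The constant does not depend on the dimension
either. If the algorithm reaches risk $\epsilon$ from $m_0$ observations, it can ignore all later
ones, so that $\rhobar_n\le\epsilon+4m_0/n$. Thus a polynomial sample complexity of deep learning
implies a polynomial sample complexity of some Lasso.

\begin{Corollary}[Minimax rates]\label{cor:minimax}
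Let $\calF\subset\calU$ be arbitrary, and let $r_m$ be its minimax risk for $m$ observations with
inputs from $Q$. For every $n$ there is a Lasso such that, under Assumption \ref{ass:input},
\[
\sup_{\ftrue\in\calF}\EE\big[\|\fhat-\ftrue\|_{P_X}^2\big]
\lesssim\frac1n\sum_{m=0}^{n-1}r_m+\frac{\log(2n)}n,
\]
with a constant depending only on $\kappa$ and $\sigma$.
\end{Corollary}

This follows by choosing each $\ftil_m$ to be minimax within $1/n$. In particular, a minimax rate
$n^{-\alpha}\log^\beta(n)$ with $0<\alpha<1$ and $\beta\geq0$ is attained with no additional
logarithm. The convex hull principle of \citet{hayakawa} is therefore a consequence of linearity.
It does not extend to convex regularization.

\subsection{Estimation error in Besov and mixed smooth Besov spaces}

For the networks of \citet{suzuki} the dictionary can be described directly.
Let $\Phi(L,W,S,B)$ be the ReLU networks on $[0,1]^d$ of depth $L$ and width $W\ge d$, with at most
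$S$ non-zero parameters, each bounded by $B$. Here $L,W,S,B$ are positive integers.
Let $\bar f$ be the clipping of $f$ to $[-1,1]$, and put $\Gamma:=SL\log(nLB(W+1))$.

\begin{Corollary}[All sparse architectures at once]\label{cor:relu}
Let $Q$ be uniform on $[0,1]^d$. For every $n$ there is a Lasso such that, under Assumption
\ref{ass:input} and for all $\ftrue\in\calU$,
\[
\EE\big[\|\fhat-\ftrue\|_{P_X}^2\big]\le\inf_{L,W,S,B}\ \inf_{f\in\Phi(L,W,S,B)}
\Big\{\|\bar f-\ftrue\|_{P_X}^2+C_{\kappa,\sigma}\frac{\Gamma}{n}\Big\}.
\]
\end{Corollary}

The proof is at the end of Appendix \ref{app:main}. Inserting the approximation bounds of
\citet[Proposition 1 and Theorem 1]{suzuki}, we find that this one estimator has risk
\[
\Otilde(n^{-\frac{2s}{2s+d}})\ \text{ on }B^s_{p,q}\ \ \big(s>d(1/p-1/2)_+\big),\qquad
\Otilde(n^{-\frac{2s}{2s+1}})\ \text{ on }M\!B^s_{p,q}\ \ \big(s>(1/p-1/2)_+\big),
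\]
uniformly over the unit balls intersected with $\calU$, for all $0<p,q\le\infty$.
Here $M\!B^s_{p,q}$ is the mixed smooth Besov space. No knowledge of $(s,p,q)$ is needed.
The same estimator inherits, up to logarithms, the rates of \citet{sh} on compositional classes.
For a single Besov ball the logarithms disappear: its $L^2$ entropy is $O(\epsilon^{-d/s})$
\citep{edmunds}, so \eqref{eq:oracle} applied to a net gives $O(n^{-2s/(2s+d)})$.

\subsection{Estimation error for an unknown input distribution}\label{sec:free}

\citet{suzuki} assumes only an upper bound on the density, and deep networks can also exploit
inputs that lie on an unknown manifold. To cover such cases, recall that a linear estimator has
the form $\sum_iy_i\varphi_i(x;x_1,\dots,x_n)$, with arbitrary dependence on the query $x$ and the
training inputs. We give the Lasso the same freedom.

Given $x$, insert it into $(x_1,\dots,x_n)$ at a uniformly random position $I$, which produces a
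sequence $z\in\Omega^{n+1}$. Choose a dictionary in $[-1,1]^{n+1}$ and its weights as functions of
$z$ alone. Retain each of the $n$ labeled positions independently with probability $1/2$, and solve
\eqref{eq:lasso} on the retained data, regarding vectors as functions of the position. Let
$\fhat(x)$ be coordinate $I$ of the solution. We call $\fhat$ an {\it input-dependent Lasso}.
The outputs enter it only through one convex problem.

\begin{Theorem}[Arbitrary input distribution]\label{thm:free}
Fix a learning algorithm and $\sigma,n$. There is an input-dependent Lasso such that, for every
distribution $P_X$ and every $\ftrue\in\calU$,
\[
\EE\big[\|\fhat-\ftrue\|_{P_X}^2\big]\le C(1+\sigma^{-2})
\Big(\rhobar_{n+1}(P_X,\ftrue)+\frac{\sigma^2\log(2n)}n\Big).
\]
\end{Theorem}

We prove this in Appendix \ref{app:free}.

\paragraph{Necessity of the averaged risk.}
One may ask whether $\rhobar_n$ in Theorem \ref{thm:main} can be replaced by the risk of $\ftil_n$.
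It cannot, for any convex penalty.

\begin{Proposition}\label{prop:sharp}
Let $\sigma=1$ and $1\le k\le n$. Let $P_X=Q$ be uniform on $\{1,\dots,k\}$, and let
$\calF=\{-1,1\}^k$. Some algorithm has risk at most $4e^{-m/(3k)}$ on $\calF$ at every sample size
$m$, and hence $\rhobar_n\le16k/n$. Every least squares estimator with a convex penalty, even a
penalty depending on $x_1,\dots,x_n$, has worst case risk at least $k/(6n)$ on $\calF$.
\end{Proposition}

The proof is in Appendix \ref{app:sharp}. For $k\ge\log(2n)$, the bound of Theorem \ref{thm:main}
is thus attained up to a constant in this example. A convex penalty cannot follow the abrupt drop
in risk that occurs when a discrete parameter is identified exactly. \citet{celentano} observed a
related effect for discrete priors in linear regression.

\section{Conclusion}

We compared deep learning with convex regularization on fixed features. When the input
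distribution is known up to a constant factor, a Lasso chosen in advance matches the averaged risk
of any algorithm at every bounded target. With features that depend on the inputs, this holds for
all input distributions. Consequently, the rates by which deep learning beats linear estimators can
be obtained without a non-convex objective and without features learned from the outputs.

Our construction is not a practical method. The dictionary is exponentially large and depends on
$n$, and we give no efficient way to maximize \eqref{eq:calib}. A network, in contrast, describes
exponentially many candidate features by few parameters. Theorem \ref{thm:main} shows that, in our
setting, a rate separation from convex methods has to restrict their size or their computation.
\citet{elbrachter} take a step in this direction for approximation by dictionaries of polynomial
size. The trade-off between dictionary size and risk remains to be determined.

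\begin{thebibliography}{99}
\small

\bibitem[Audibert(2007)]{audibert}
J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. In \emph{NIPS}, 2007.

\bibitem[Aurenhammer et~al.(1998)]{aha}
F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering.
\emph{Algorithmica}, 20, 1998.

\bibitem[Bickel et~al.(2009)]{brt}
P. Bickel, Y. Ritov, and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector.
\emph{Ann. Statist.}, 37, 2009.

\bibitem[Boucheron et~al.(2013)]{blm}
S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University
Press, 2013.

\bibitem[Bunea et~al.(2007)]{btw}
F. Bunea, A. Tsybakov, and M. Wegkamp. Sparsity oracle inequalities for the Lasso.
\emph{Electron. J. Stat.}, 1, 2007.

\bibitem[Celentano \& Montanari(2022)]{celentano}
M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex
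penalties. \emph{Ann. Statist.}, 50, 2022.

\bibitem[Dalalyan et~al.(2017)]{dhl}
A. Dalalyan, M. Hebiri, and J. Lederer. On the prediction performance of the Lasso.
\emph{Bernoulli}, 23, 2017.

\bibitem[Donoho \& Johnstone(1998)]{dj}
D. Donoho and I. Johnstone. Minimax estimation via wavelet shrinkage. \emph{Ann. Statist.}, 26, 1998.

\bibitem[Edmunds \& Triebel(1996)]{edmunds}
D. Edmunds and H. Triebel. \emph{Function Spaces, Entropy Numbers, Differential Operators}.
Cambridge University Press, 1996.

\bibitem[Elbr\"achter \& Petersen(2026)]{elbrachter}
D. Elbr\"achter and P. Petersen. Compositional approximation can strictly outperform
superpositional approximation. arXiv:2606.08727, 2026.

\bibitem[Haussler \& Opper(1997)]{haussler}
D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk.
\emph{Ann. Statist.}, 25, 1997.

\bibitem[Hayakawa \& Suzuki(2020)]{hayakawa}
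S. Hayakawa and T. Suzuki. On the minimax optimality and superiority of deep neural network
learning over sparse parameter spaces. \emph{Neural Networks}, 123, 2020.

\bibitem[Huang et~al.(2021)]{hxz}
Y. Huang, D. Xi, and Y. Zhao. The Minkowski problem in Gaussian probability space.
\emph{Adv. Math.}, 385, 2021.

\bibitem[Imaizumi \& Fukumizu(2019)]{imaizumi}
M. Imaizumi and K. Fukumizu. Deep neural networks learn non-smooth functions effectively.
In \emph{AISTATS}, 2019.

\bibitem[Kaas \& Buhrman(1980)]{kaas}
R. Kaas and J. Buhrman. Mean, median and mode in binomial distributions.
\emph{Statist. Neerlandica}, 34, 1980.

\bibitem[Kelner et~al.(2023)]{kelner}
J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Feature adaptation for sparse linear regression.
In \emph{NeurIPS}, 2023.

\bibitem[Lecu\'e \& Mendelson(2009)]{lm}
G. Lecu\'e and S. Mendelson. Aggregation via empirical risk minimization.
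\emph{Probab. Theory Related Fields}, 145, 2009.

\bibitem[Lecu\'e \& Rigollet(2014)]{lr}
G. Lecu\'e and P. Rigollet. Optimal learning with $Q$-aggregation. \emph{Ann. Statist.}, 42, 2014.

\bibitem[Ledoux \& Talagrand(1991)]{lt}
M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Liang et~al.(2015)]{lrs}
T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset
Rademacher complexity. In \emph{COLT}, 2015.

\bibitem[Massart \& Meynet(2011)]{massart}
P. Massart and C. Meynet. The Lasso as an $\ell_1$-ball model selection procedure.
\emph{Electron. J. Stat.}, 5, 2011.

\bibitem[Maurer(2006)]{maurer}
A. Maurer. Concentration inequalities for functions of independent variables.
\emph{Random Structures Algorithms}, 29, 2006.

\bibitem[Nakhleh \& Nowak(2026)]{nakhleh}
J. Nakhleh and R. Nowak. Deep neural variation spaces: a unifying perspective on depth and
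complexity. arXiv:2607.05546, 2026.

\bibitem[Ongie \& Parhi(2026)]{ongie}
G. Ongie and R. Parhi. Representation costs in data science: foundations and the quasi-Banach
spaces of deep neural networks. arXiv:2606.14954, 2026.

\bibitem[Parhi \& Nowak(2023)]{parhi}
R. Parhi and R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks.
\emph{IEEE Trans. Inform. Theory}, 69, 2023.

\bibitem[Schmidt-Hieber(2020)]{sh}
J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation
function. \emph{Ann. Statist.}, 48, 2020.

\bibitem[Suzuki(2019)]{suzuki}
T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces:
optimal rate and curse of dimensionality. In \emph{ICLR}, 2019. arXiv:1810.08033.

\bibitem[Suzuki \& Akiyama(2021)]{akiyama}
T. Suzuki and S. Akiyama. Benefit of deep learning with non-convex noisy gradient descent: provable
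excess risk bound and superiority to kernel methods. In \emph{ICLR}, 2021.

\bibitem[Suzuki \& Nitanda(2021)]{nitanda}
T. Suzuki and A. Nitanda. Deep learning is adaptive to intrinsic dimensionality of model smoothness
in anisotropic Besov space. In \emph{NeurIPS}, 2021.

\bibitem[Tsybakov(2003)]{tsybakov}
A. Tsybakov. Optimal rates of aggregation. In \emph{COLT}, 2003.

\bibitem[Yang \& Barron(1999)]{yang}
Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence.
\emph{Ann. Statist.}, 27, 1999.

\bibitem[Zhang \& Wang(2023)]{zhangwang}
K. Zhang and Y.-X. Wang. Deep learning meets nonparametric regression: are weight-decayed DNNs
locally adaptive? In \emph{ICLR}, 2023.

\bibitem[Zhang et~al.(2002)]{zwz}
S. Zhang, M.-Y. Wong, and Z. Zheng. Wavelet threshold estimation of a regression function with
random design. \emph{J. Multivariate Anal.}, 80, 2002.

\bibitem[Zhang et~al.(2017)]{zwj}
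Y. Zhang, M. Wainwright, and M. Jordan. Optimal prediction for sparse linear models? Lower bounds
for coordinate-separable M-estimators. \emph{Electron. J. Stat.}, 11, 2017.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:calib}}\label{app:calib}

\begin{proof}
Let $p(w)$ be the probability in \eqref{eq:calib}. By Markov's inequality, the objective is at
least $1/(2e)$ at $w=(2N,\dots,2N)$. It tends to zero as $\max_kw_k\to\infty$. Hence a maximizer $w$
exists, and $p(w)\ge1/(2e)$.

Suppose that $w_j\ge2$. Lowering $w_j$ by one cannot increase the objective, so
$p(w-e_j)\le p(w)e^{-\pi_j/(2N)}$, where $e_j$ is the $j$-th unit vector. Therefore
\[
\PP\big(|Z_k|\le w_k\text{ for all }k,\ |Z_j|\ge w_j-1\big)
\ge p(w)\big(1-e^{-\pi_j/(2N)}\big)\ge\frac{\pi_j}{8eN}.
\]
If $w_j=1$, the left side equals $p(w)$ and the bound holds as well. By the symmetry of $Z$, the
event $E_j$ has at least half of this probability. Finally, $16e<44$.
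\end{proof}

\section{Proof of Proposition \ref{prop:offset}}\label{app:offset}

We use Lemmas \ref{lem:herbst} and \ref{lem:compare} of Appendix \ref{app:aux}.

\begin{proof}
Fix $j$, drop it from $\calV_j$ and $D_j$, and put $H=\log(45N/\pi_j)$ with $N=\kappa n$.
The set $\calV$ is a compact convex subset of a finite dimensional space. It contains $0$, and its
elements satisfy $|v|\le2$. The function $D$ is continuous and convex, with $D(0)=0$.
In particular, the maxima below are attained and maximizers can be chosen measurably.
For $z=(z_i)_{i\le N}$ and $\mathbf g=(g_i)_{i\le N}$ as in \eqref{eq:Z}, define
\[
Z(v)=\sum_{i=1}^Ng_iv(z_i),\qquad q(v)=\sum_{i=1}^Nv(z_i)^2+N\|v\|_Q^2,\qquad
\Xi(z,\mathbf g)=\max_{v\in\calV}\,[Z(v)-D(v)-aq(v)].
\]
Then $\Xi\ge0$, and $\Xi\le1$ on $E_j$ by \eqref{eq:subgrad}. Let $\vhat$ be a maximizer.
For $0<s<1$ we have $s\vhat\in\calV$ and $D(s\vhat)\le sD(\vhat)$, so
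$\Xi\ge s(\Xi+aq(\vhat))-s^2aq(\vhat)$. This means $\Xi\ge saq(\vhat)$, and letting $s\to1$ gives
\begin{equation}\label{eq:self}
q(\vhat)\le\Xi/a .
\end{equation}

\paragraph{Step 1: the multipliers.}
For fixed $z$, the function $\Xi$ is convex and Lipschitz in $\mathbf g$, with gradient
$(\vhat(z_i))_i$ almost everywhere. The Gaussian logarithmic Sobolev inequality
$\Ent(h^2)\le2\EE|\nabla h|^2$ \citep[Theorem 5.4]{blm} and \eqref{eq:self} give
\begin{equation}\label{eq:entg}
\Ent_{\mathbf g}(e^{t\Xi})\le\frac{t^2}{2a}\EE_{\mathbf g}[\Xi e^{t\Xi}]\qquad(t\in\Real).
\end{equation}

\paragraph{Step 2: the inputs.}
Let $\bar\Xi(z)=\EE_{\mathbf g}\Xi(z,\mathbf g)$, which is a bounded function. Let $z^{(i)}$ be $z$
with $z_i$ replaced by an independent copy $z_i'$, and put
$\Delta_i=(\bar\Xi(z)-\bar\Xi(z^{(i)}))_+$. To bound $\bar\Xi(z^{(i)})$ from below, replace $g_i$ by
an independent copy $g_i'$ and use $\vhat=\vhat(z,\mathbf g)$ as a candidate in the maximum.
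The term $g_i'\vhat(z_i')$ has mean zero, so
\[
\bar\Xi(z)-\bar\Xi(z^{(i)})\le\EE_{\mathbf g}[g_i\vhat(z_i)]+a\EE_{\mathbf g}[\vhat(z_i')^2]
\le\big(\EE_{\mathbf g}[\vhat(z_i)^2]\big)^{1/2}+a\EE_{\mathbf g}[\vhat(z_i')^2].
\]
Since $|\vhat|\le2$, we get $\Delta_i\le3$. Using \eqref{eq:self} and $8a^2\le2$, we also get
\begin{equation}\label{eq:var}
\sum_i\EE_{z_i'}[\Delta_i^2]
\le\EE_{\mathbf g}\Big[2\sum_i\vhat(z_i)^2+8a^2N\|\vhat\|_Q^2\Big]\le\frac2a\bar\Xi(z).
\end{equation}
Entropy is subadditive over independent coordinates \citep[Theorem 4.10]{blm}. By Jensen's
inequality, the entropy of $e^{t\bar\Xi}$ in one coordinate is at most the covariance of $t\bar\Xi$
and $e^{t\bar\Xi}$ in that coordinate. Writing this covariance with the exchangeable pair
$(z_i,z_i')$, we obtain
\[
\Ent(e^{t\bar\Xi})\le\sum_i\EE\big[e^{t\bar\Xi}\,t\Delta_i(1-e^{-t\Delta_i})\big].
\]
Since $u(1-e^{-u})\le2u^2$ for $|u|\le1$, \eqref{eq:var} yields
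\begin{equation}\label{eq:entz}
\Ent(e^{t\bar\Xi})\le\frac{4t^2}a\EE[\bar\Xi e^{t\bar\Xi}]\qquad(|t|\le1/3).
\end{equation}

\paragraph{Step 3: use of the rare event.}
By \eqref{eq:entg} and \eqref{eq:entz}, Lemma \ref{lem:herbst} applies with $K=4/a$, both to $\Xi$
given $z$ and to $\bar\Xi$. With $t=a/16$ it gives
\[
\EE e^{t\Xi}\le\EE e^{2t\bar\Xi}\le e^{4t\EE\Xi},\qquad
e^{-t}\PP(E_j)\le\EE e^{-t\Xi}\le\EE e^{-\frac23t\bar\Xi}\le e^{-\frac49t\EE\Xi}.
\]
Lemma \ref{lem:calib} shows that $e^{-t}\PP(E_j)\ge e^{-H}$. Consequently,
\begin{equation}\label{eq:Xi}
\EE e^{a\Xi/16}\le e^{9H}.
\end{equation}

\paragraph{Step 4: removal of the empirical norm.}
Put $A(v)=D(v)+2aN\|v\|_Q^2$ and $U=\max_v[Z(v)-2A(v)]$. All exponential moments of $U$ are finite.
We have $U\le\Xi+\Xi'$, where
\[
\Xi'=\max_{v\in\calV}\Big[a\Big(\sum_iv(z_i)^2-N\|v\|_Q^2\Big)-A(v)\Big].
\]
Apply Lemma \ref{lem:compare} with $\varphi_i(u)=-au^2$, $G'=4a$ and $c=1/2\ge24a$. It gives
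$\EE e^{s\Xi'}\le\EE e^{sU/2}$ for all $s>0$. With $t=a/48$, H\"older's inequality, \eqref{eq:Xi} and
Jensen's inequality imply
\[
\EE e^{tU}\le(\EE e^{3t\Xi})^{1/3}(\EE e^{3t\Xi'/2})^{2/3}
\le e^{3H}(\EE e^{3tU/4})^{2/3}\le e^{3H}(\EE e^{tU})^{1/2}.
\]
Hence $\EE e^{aU/48}\le e^{6H}$.

\paragraph{Step 5: change of the input distribution.}
Since $P_X\le\kappa Q$, we can write $Q=\kappa^{-1}P_X+(1-\kappa^{-1})Q'$ for a distribution $Q'$.
Generate each $z_i$ by first choosing a component. The number of indices assigned to $P_X$ is
binomial with integer mean $n$. Its median is therefore $n$ \citep{kaas}, so it is at least $n$ with
probability at least $1/2$. Condition on such an assignment and keep the first $n$ of these
indices. By Jensen's inequality, setting the other $g_i$ to zero can only decrease the conditional
expectation of $e^{aU/48}$. Thus
\[
\EE\exp\Big(\frac a{48}\max_v\Big[\sum_{i=1}^ng_iv(x_i)-2A(v)\Big]\Big)\le2e^{6H}.
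\]
Finally, $Q\le\kappa P_X$ gives $2A(v)\le2D(v)+4a\kappa^2n\|v\|_{P_X}^2$.
\end{proof}

\section{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

\begin{proof}
Let $J$ be the objective in \eqref{eq:lasso}, and let $\vhat=\fhat-f_j$. For $0<s<1$, Assumption
\ref{ass:loss} gives
\[
J(\fhat)\le J\big((1-s)\fhat+sf_j\big)
\le(1-s)J(\fhat)+sJ(f_j)-\frac\mu2s(1-s)\sum_i\vhat(x_i)^2 .
\]
Subtract $J(\fhat)$, divide by $s$ and let $s\to0$. With
\[
\varphi_i(u)=\ell(y_i,f_j(x_i)+u)-\ell(y_i,f_j(x_i))+\mu u^2/2,
\]
the result is
\begin{equation}\label{eq:basic}
\sum_i\varphi_i(\vhat(x_i))+\lambda D_j(\vhat)\le0 .
\end{equation}
For non-random $v\in\calV_j$, we have
$\EE\varphi_i(v(x_i))=\calR(f_j+v)-\calR(f_j)+\frac\mu2\|v\|_{P_X}^2$. Define
$\mathbb X(v)=\sum_i\{\EE\varphi_i(v(x_i))-\varphi_i(v(x_i))\}$, and let $T$ be the left side of the
first inequality in the theorem. By \eqref{eq:basic},
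\[
nT\le\max_{v\in\calV_j}\big[\mathbb X(v)-\lambda D_j(v)-bn\|v\|_{P_X}^2\big].
\]
On the interval where $|f_j(x_i)+u|\le1$, the Lipschitz constant of $\varphi_i$ is at most
$\Lambda(y_i)+2\mu\le3\Lambda(y_i)$. So Lemma \ref{lem:compare} applies with $G'=3G$ and
$c=\lambda/2\ge18G$. For all $t>0$,
\[
\EE e^{tnT}\le\EE\exp\Big(\frac{t\lambda}2\max_v\Big[\sum_ig_iv(x_i)-2D_j(v)
-\frac{2b}\lambda n\|v\|_{P_X}^2\Big]\Big).
\]
Take $a=b/(48\kappa^2\lambda)$ and $t=a/(24\lambda)$. Then $a\le1/48$,
$4a\kappa^2\le2b/\lambda$ and $t\lambda/2=a/48$. Proposition \ref{prop:offset} now gives
\[
\EE\exp\Big(\frac{bnT}{1152\,\kappa^2\lambda^2}\Big)\le2\Big(\frac{45\kappa n}{\pi_j}\Big)^6 .
\]
Markov's inequality yields the deviation bound, and Jensen's inequality yields the bound in
expectation. The last assertion is the case $b=\mu/2$.
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:relu}}\label{app:main}

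\begin{proof}[Proof of Theorem \ref{thm:main}]
For $f\in\calU$, let $P_f$ be the joint law of the random seed of the algorithm and of $n$
observations from \eqref{eq:model}, with target $f$ and inputs from $Q$. Let $\ftil_m$ be computed
from the first $m$ observations. Define a further law $P_*$ under which the seed and the inputs are
unchanged, and the algorithm generates its own outputs:
\[
y_{m+1}=\ftil_m(x_{m+1})+\sigma g_{m+1}\qquad(m=0,\dots,n-1).
\]
This law does not depend on $f$. The chain rule for relative entropy gives
\[
\KL(P_f\|P_*)=\sum_{m=0}^{n-1}\frac{\EE_f[(\ftil_m(x_{m+1})-f(x_{m+1}))^2]}{2\sigma^2}
=\frac{n\rhobar_n(Q,f)}{2\sigma^2}.
\]
By convexity, the estimator $n^{-1}\sum_{m<n}\ftil_m$ has risk at most $\rhobar_n(Q,f)$ under $P_f$.

For $k=1,\dots,\lceil4n/\sigma^2\rceil$, let $\Theta_k=\{f\in\calU\mid\rhobar_n(Q,f)\le k\sigma^2/n\}$.
By Lemma \ref{lem:net}, $\Theta_k$ contains a $3\sigma\sqrt{k/n}$-net for $\|\cdot\|_Q$ with at most
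$4e^k$ elements. Let the dictionary be the concatenation of these nets. Give each element of the
$k$-th net the prior mass $2^{-k}/(4e^k)\ge e^{-4k}$, and use the calibrated weights.

Since $\rhobar_n\le4$, every $\ftrue\in\calU$ lies in some $\Theta_k$ with
$k\le1+n\rhobar_n(Q,\ftrue)/\sigma^2$. Hence some $j$ satisfies
$\|f_j-\ftrue\|_{P_X}^2\le9\kappa\sigma^2k/n$ and $\log(1/\pi_j)\le4k$. By \eqref{eq:oracle}, the risk
of the Lasso is at most
\[
C\kappa^2(1+\sigma^2)\frac{k+\log(2\kappa n)}n,
\]
and substituting the bound on $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:relu}]
By \citet[Lemma 3]{suzuki}, $\Phi(L,W,S,B)$ has a $1/n$-net for the uniform norm with
$M_{L,W,S,B}\le e^{C\Gamma}$ elements. Only finitely many quadruples satisfy $\Gamma\le n$.
Let the dictionary consist of the clipped nets of these quadruples, with prior masses
$(16(LWSB)^2M_{L,W,S,B})^{-1}$, and of the zero function, with mass $1/2$. The total mass is at most
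one, because $(\sum_{i\ge1}i^{-2})^4<8$. An element of a net has $\log(1/\pi_j)\le C\Gamma$, and
replacing $\bar f$ by its nearest net element changes the squared error by at most $4/n$.
Now \eqref{eq:oracle} gives the bound when $\Gamma\le n$. When $\Gamma>n$ it is trivial, since the
risk is at most $4$.
\end{proof}

\section{Proof of Theorem \ref{thm:free}}\label{app:free}

\begin{proof}
Put $N=n+1$, and let $|\cdot|$ be the Euclidean norm on $\Real^N$.

\paragraph{The dictionary.}
Fix $z\in\Omega^N$. For $\theta\in[-1,1]^N$, consider the outputs $y_i=\theta_i+\xi_i$. Let
$\widetilde\theta_i=\ftil_{i-1}(z_i)$, where $\ftil_{i-1}$ is trained on the first $i-1$ pairs
$(z_l,y_l)$. Put $r(z,\theta)=\EE|\widetilde\theta-\theta|^2\le4N$. As in Appendix \ref{app:main}, the
relative entropy of this experiment with respect to the self-generated outputs is
$r(z,\theta)/(2\sigma^2)$. Apply Lemma \ref{lem:net} to the sets $\{\theta\mid r(z,\theta)<k\sigma^2\}$
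for $1\le k\le1+4N/\sigma^2$. With the same prior as before, we obtain a dictionary $(\theta^{(j)})_j$
such that each $\theta$ has an index $j$ with
\begin{equation}\label{eq:netz}
|\theta^{(j)}-\theta|^2\le9k\sigma^2,\qquad\log(1/\pi_j)\le4k,\qquad
k\le1+r(z,\theta)/\sigma^2 .
\end{equation}
Choose the weights by Lemma \ref{lem:calib} with $Z_j=\sum_ig_i\theta^{(j)}_i$. These choices can be
made measurable in $z$. Indeed, $r$ is continuous in $\theta$, so the nets may be selected greedily
from an enumeration of the rational points, and we may take the first maximizer of
\eqref{eq:calib} in an enumeration of the integer vectors.

\paragraph{An auxiliary experiment.}
Let $\theta^{\mathrm o}=(\ftrue(z_i))_i$, and choose $j$ for it by \eqref{eq:netz}. Define
$\calV_j$ and $D_j$ as before, and put $H=\log(45N/\pi_j)>3$. For $0<a\le1$ let
\[
\Xi=\max_{v\in\calV_j}\Big[\sum_ig_iv_i-D_j(v)-a|v|^2\Big].
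\]
The derivations of \eqref{eq:subgrad}, \eqref{eq:self} and \eqref{eq:entg} apply with $q(v)=|v|^2$.
Lemma \ref{lem:herbst} with $K=1/(2a)$ and $t=a$ gives $e^{-a-H}\le e^{-2a\EE\Xi/3}$. Hence
$\EE\Xi\le2H/a$.

Suppose that all $N$ positions are labeled by $y_i=\theta_i^{\mathrm o}+\xi_i$, and are retained
according to independent fair variables $\eta_i\in\{0,1\}$. Let $\widehat\theta$ be the Lasso solution,
with ties resolved by a rule that uses only $z$ and the retained data. Put
$\vhat=\widehat\theta-\theta^{(j)}$ and $\beta=\theta^{\mathrm o}-\theta^{(j)}$. Inequality
\eqref{eq:basic} becomes
\[
\sum_i\eta_i\big(2\vhat_i^2-2(\xi_i+\beta_i)\vhat_i\big)+\lambda D_j(\vhat)\le0 .
\]
Let $\varphi_i(u)=\eta_i(u^2-2\xi_iu)$. It has mean $u^2/2$, and its Lipschitz constant on $[-2,2]$
is at most $4+2|\xi_i|$. Since $2\beta_i\vhat_i\le\beta_i^2+\vhat_i^2$, we have
$\sum_i\varphi_i(\vhat_i)+\lambda D_j(\vhat)\le|\beta|^2$. Therefore
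\[
\frac14|\vhat|^2\le|\beta|^2+\max_{v\in\calV_j}\Big[\sum_i\{\EE\varphi_i(v_i)-\varphi_i(v_i)\}
-\lambda D_j(v)-\frac14|v|^2\Big].
\]
Apply Lemma \ref{lem:compare} with $G'=G$ and $c=\lambda$, and take $a=1/(4\lambda)$. The expected
maximum is at most $\lambda\EE\Xi\le8\lambda^2H$. Together with \eqref{eq:netz}, this gives
\[
\EE\big[|\widehat\theta-\theta^{\mathrm o}|^2\bigm|z\big]\le10|\beta|^2+64\lambda^2H
\le C(1+\sigma^{-2})\big(r(z,\theta^{\mathrm o})+\sigma^2\log(2n)\big).
\]

\paragraph{The error at the query.}
If the query is drawn from $P_X$, then $z$ is an i.i.d.\ sequence independent of $I$. In particular
$\EE\,r(z,\theta^{\mathrm o})=N\rhobar_N(P_X,\ftrue)$. The input-dependent Lasso is the auxiliary
experiment conditioned on $\eta_I=0$. This event has probability $1/2$, is independent of $(z,I)$ and
the noise, and on it the label $y_I$ is not used. Hence
\[
\EE\big[\|\fhat-\ftrue\|_{P_X}^2\big]
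=\EE\big[(\widehat\theta_I-\theta_I^{\mathrm o})^2\bigm|\eta_I=0\big]
\le\frac2N\EE|\widehat\theta-\theta^{\mathrm o}|^2,
\]
and the theorem follows.
\end{proof}

\section{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

\begin{proof}
Estimate $\ftrue(x)$ by the sign of the sum of the outputs observed at $x$, with ties resolved
arbitrarily. If $x$ has been observed $m_x$ times, the sign is wrong with probability at most
$e^{-m_x/2}$. The risk is thus at most $4(1-(1-e^{-1/2})/k)^m\le4e^{-m/(3k)}$, and the sum of these
bounds over $m\ge0$ is at most $4(3k+1)\le16k$.

For the lower bound, draw $\ftrue$ uniformly from $\calF$ and condition on the inputs. Let $n_x$ be
the number of observations at $x$, and let $\bar y_x$ be their mean. Adding the optimality
conditions for two sets of outputs gives
\[
\sum_xn_x(\fhat(x)-\fhat'(x))^2\le\sum_xn_x(\bar y_x-\bar y_x')(\fhat(x)-\fhat'(x)).
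\]
So, at an observed point $x$, the value $\fhat(x)$ is determined by the means and is a $1$-Lipschitz
function $h$ of $\bar y_x$ when the other means are fixed. With $s=n_x^{-1/2}\le1$, it follows that
\[
\{1-h(1+s(g-1))\}+\{h(-1+s(g+1))+1\}\ge2s .
\]
The likelihood ratio of $N(\pm1,1)$ to $N(0,1)$ has second moment $e$. Taking expectations and
using the Cauchy--Schwarz inequality, we get $\sqrt{er_+}+\sqrt{er_-}\ge2s$, where
$r_\pm=\EE[(h(\pm1+sg)\mp1)^2]$. Hence the average squared error at $x$ is at least
$(r_++r_-)/2\ge1/(en_x)$. If $n_x=0$, it is at least $1$. By Jensen's inequality, the average risk
is at least
\[
\EE\frac1{e(n_x+1)}\ge\frac1{e(n/k+1)}\ge\frac k{6n}.\qedhere
\]
\end{proof}

\section{Auxiliary lemmas}\label{app:aux}

The three lemmas below are versions of standard tools: Herbst's argument \citep{maurer,blm},
symmetrization and contraction \citep[Theorem 4.12]{lt}, and Fano's argument \citep{yang}.
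We prove them in the forms used above. Recall that $\Ent(h)=\EE[h\log h]-\EE h\log\EE h$.

\begin{Lemma}[Self-bounding variables]\label{lem:herbst}
Let $\Xi\ge0$ have all exponential moments, and suppose that
$\Ent(e^{t\Xi})\le Kt^2\EE[\Xi e^{t\Xi}]$ for $|t|\le1/(2K)$. Then for $0<t\le1/(2K)$,
\[
\EE e^{t\Xi}\le e^{2t\EE\Xi},\qquad\EE e^{-t\Xi}\le e^{-\frac23t\EE\Xi}.
\]
\end{Lemma}

\begin{proof}
With $\psi(t)=\log\EE e^{t\Xi}$, the hypothesis says that $(\psi(t)/t)'\le K\psi'(t)$ for $t\ne0$.
Also $\psi(t)/t\to\EE\Xi$ as $t\to0$. Integration over $(0,t)$ gives $\psi(t)\le t\EE\Xi/(1-Kt)$.
Integration over $(-t,0)$ gives $\psi(-t)\le-t\EE\Xi/(1+Kt)$.
\end{proof}

\begin{Lemma}[Comparison with Gaussian multipliers]\label{lem:compare}
Let $\calV\ni0$ be a compact subset of a finite dimensional space of bounded measurable functions.
Let $(x_i,\varphi_i,\Lambda_i)$, $i\le m$, be independent triples, where $\varphi_i$ is a random
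function that vanishes at $0$ and is $\Lambda_i$-Lipschitz on $\{v(x_i)\mid v\in\calV\}$. Suppose that,
given $x_i$, the variable $\Lambda_i$ is stochastically dominated by $G'(1+|g|)$. Put
$\mathbb X(v)=\sum_i\{\EE\varphi_i(v(x_i))-\varphi_i(v(x_i))\}$. Then for every $c\ge6G'$, every
non-random continuous $A:\calV\to\Real$, and every convex non-decreasing $\Psi:\Real\to\Real$,
\[
\EE\Psi\Big(\max_v[\mathbb X(v)-A(v)]\Big)
\le\EE\Psi\Big(\max_v\Big[c\sum_ig_iv(x_i)-A(v)\Big]\Big).
\]
\end{Lemma}

\begin{proof}
The functional $\mathbb X\mapsto\Psi(\max_v[\mathbb X(v)-A(v)])$ is convex. We make three
replacements of the process, none of which decreases the expectation.

First, introduce an independent copy of the sample and independent signs $\varepsilon_i$. By
Jensen's inequality and convexity, $\mathbb X(v)$ may be replaced by
$2\sum_i\varepsilon_i\varphi_i(v(x_i))$.

Second, we replace $\varphi_i(u)$ by $\Lambda_iu$, one index at a time. Condition on everything
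except $\varepsilon_i$, and let $h(v)$ collect the other terms, including $-A(v)$. Put
\[
p_\pm=\max_v[h(v)\pm2\varphi_i(v(x_i))],\qquad q_\pm=\max_v[h(v)\pm2\Lambda_iv(x_i)].
\]
Since $|\varphi_i(u)|\le\Lambda_i|u|$, we have $\max(p_+,p_-)\le\max(q_+,q_-)$. The Lipschitz property
gives
\[
p_++p_-\le\max_{v,v'}\big[h(v)+h(v')+2\Lambda_i|v(x_i)-v'(x_i)|\big]=q_++q_- .
\]
So $(p_+,p_-)$ is weakly majorized by $(q_+,q_-)$, and $\Psi(p_+)+\Psi(p_-)\le\Psi(q_+)+\Psi(q_-)$.

Third, condition on the inputs and again treat one index at a time. The functional is convex in
the coefficient of $v(x_i)$. For the coefficient $r\varepsilon_i$, its average over $\varepsilon_i$ is
therefore non-decreasing in $r\ge0$. So $2\Lambda_i\varepsilon_i$ may be replaced by
$2G'(1+|g_i|)\varepsilon_i$, which is the midpoint of $4G'\varepsilon_i$ and $4G'|g_i|\varepsilon_i$.
Each of these may be replaced by $c|g_i|\varepsilon_i$. For the first we use $4G'\le c\,\EE|g|$ and
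Jensen's inequality, and for the second we use $4G'\le c$. Finally, $|g_i|\varepsilon_i$ is standard
Gaussian.
\end{proof}

\begin{Lemma}[Nets from relative entropy]\label{lem:net}
Let $\Theta$ be a subset of a space with a pseudometric $\mathsf d$, let $(P_\theta)_{\theta\in\Theta}$
and $P_*$ be laws on a common sample space, and let $\epsilon>0$. Suppose that an estimator
$\widetilde\theta$ satisfies $\EE_\theta[\mathsf d(\widetilde\theta,\theta)^2]\le\epsilon^2$, and that
$\KL(P_\theta\|P_*)\le k/2$, for all $\theta\in\Theta$. Then any subset of $\Theta$ with pairwise
distances greater than $3\epsilon$ has at most $4e^k$ elements. In particular, $\Theta$ contains a
$3\epsilon$-net of at most this size.
\end{Lemma}

\begin{proof}
The event $F_\theta=\{\mathsf d(\widetilde\theta,\theta)\le\sqrt2\epsilon\}$ has
$P_\theta(F_\theta)\ge1/2$. By the data processing inequality,
\[
k/2\ge P_\theta(F_\theta)\log\frac1{P_*(F_\theta)}-\log2,
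\]
so $P_*(F_\theta)\ge e^{-k}/4$. For points more than $3\epsilon$ apart these events are disjoint,
which proves the first claim. A maximal separated subset is a net.
\end{proof}

\end{document}
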